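# Cause-specific extreme value indices for censored heavy-tailed data when the causes of failure are misreported

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heavy-tailed lifetimes under censoring and competing risks when the recorded cause of failure may be wrong. The error probabilities are unknown and there is no validation sample. An arbitrarily small error rate can make the estimator of Worms and Worms (2018) inconsistent, and the cumulative incidence functions are no longer identifiable. We show that their extreme value indices remain identifiable, cause by cause, if they are distinct and each cause is correctly reported with probability above 1/2. We construct an estimator, prove a central limit theorem with a consistent variance estimate, and find the minimax exponent for every such matrix of error probabilities. This exponent is the same whether or not the matrix is known. The strength of the censoring is unrestricted.

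## 1. Introduction

In a competing risks study, the time of a failure is usually recorded more reliably than its cause. Death certificates contain errors, and a breakdown may be blamed on the wrong component. A few such errors change the centre of a cause-specific distribution only slightly. They can change its tail completely, because a cause that is rare among long lifetimes is eventually outnumbered by misreported cases of a more common one.

Let $X$ be a non-negative lifetime, $\mathcal C\in\{1,\dots,K\}$ its cause and $\mathcal C^*$ the reported cause, with $K\ge2$. We use the usual model of non-differential misclassification,
$$\mathbb P(\mathcal C^*=j\mid \mathcal C=l,X)=P_{lj},$$
where $P$ is an unknown stochastic matrix with rows $P_1,\dots,P_K$. The censoring time $C$ is independent of $(X,\mathcal C,\mathcal C^*)$, and the distribution functions $F$ and $G$ of $X$ and $C$ are continuous. We observe $n$ independent copies of
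$$Z=\min(X,C),\qquad \xi=\delta\,\mathcal C^*,\qquad\text{where }\delta=\mathbb I_{X\le C}.$$
Put $F^{(l)}(t)=\mathbb P(X\le t,\mathcal C=l)$, write $\bar S=S(\infty)-S$ for a non-decreasing function $S$, and let $\bar H=\bar F\bar G$. The tail assumption is that of Worms and Worms (2018).

**(A1)** Each $\bar F^{(l)}$ is regularly varying with index $-\alpha_l=-1/\gamma_l<0$, and $\bar G$ is regularly varying with index $-\beta=-1/\gamma_C<0$.

For correctly reported causes, these authors estimate $\gamma_k$ by an Aalen–Johansen integral of Hill type, which is asymptotically normal if $\gamma_k<\gamma_C$. Applied to the reported causes, it sees the functions
$$\Phi^{(j)}=\sum_l P_{lj}F^{(l)},\qquad\text{whose tails have exponent }\ a_j=\min\{\alpha_l:P_{lj}>0\}.$$
By their Proposition 1, it converges to $1/a_k$. If all entries of $P$ are positive, the limit is $\max_l\gamma_l$ for every $k$, however close $P$ is to the identity. We therefore ask: **can $\gamma_k$ be recovered when $P$ is unknown, and at what rate?**

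Work on censored extremes mostly concerns a single cause; see Einmahl et al. (2008), Bladt and Rodionov (2023) and Necir et al. (2026). Corrections for misclassified causes usually take the error probabilities from validation data or expert knowledge, as in Edwards et al. (2025). The closest result we know is Corollary 1 of Jochmans et al. (2017). It identifies the lighter-tailed component from two mixtures of two laws, and so covers the identification of the lighter index for $K=2$ without censoring. For general $K$, Katz-Samuels et al. (2019) recover the components under joint irreducibility, which fails already for Pareto laws with a common support. Neither paper studies the estimation of tail indices.

Our estimator looks for a linear combination of the reported tails that behaves like a single power. Fix $q>1$. For a threshold $t$, let $I_i=(q^it,q^{i+1}t]$, $0\le i\le K$, and call the union of these intervals the *window*. With $\bar G_n$ the Kaplan–Meier estimator of $\bar G$, define the $(K+1)\times K$ matrix of rescaled Aalen–Johansen increments
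$$Y_{ij}=\sum_{p=1}^n\frac{\bar G_n(t)}{\bar G_n(Z_p^-)}\,\mathbb I_{Z_p\in I_i,\ \xi_p=j}.$$
It estimates $y_{ij}=n\bar G(t)\Phi^{(j)}(I_i)$, and
$$y=\sum_{l=1}^K\nu_l\,u_{l,t}P_l,\qquad \nu_l=n\bar G(t)F^{(l)}(I_0),\qquad u_{l,t}=\Big(\frac{F^{(l)}(I_i)}{F^{(l)}(I_0)}\Big)_{0\le i\le K}.\tag{1}$$
By (A1), $u_{l,t}\to u(z_l)$ as $t\to\infty$, where $u(z)=(1,z,\dots,z^K)^\top$ and $z_l=q^{-\alpha_l}$.

Let $N_j$ be the number of observations in the window with $\xi=j$, and let $D=\operatorname{diag}(1+N_j)$. For $\tau\ge1$, set
$$Q_t(z)=\min_{w\in\mathbb R^K}\big\{|u(z)-Yw|^2+\tau^2w^\top Dw\big\}=u(z)^\top Wu(z),\qquad W=(\mathrm{Id}+\tau^{-2}YD^{-1}Y^\top)^{-1}.\tag{2}$$
We minimise this polynomial over a data-driven interval $\mathcal I_k$, defined below. If $\hat z$ is the smallest minimiser, our estimator is
$$\hat\gamma_k(t)=-\log q/\log\hat z .$$
The form of (2) is borrowed from the spectral estimator of Capon (1969).

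Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in Section 5, with two auxiliary lemmas in the Appendix.

## 2. Assumptions and statement of the results

We add two assumptions. Section 3 shows that neither can be dropped.

**(A2)** The indices $\gamma_1,\dots,\gamma_K$ are distinct. Their order is unknown.

**(A3)** $P_{ll}>1/2$ for every $l$.

A preliminary step matches indices with causes. For a set $J$ of $m$ columns, let $\Delta^0_J(Y)$ be the minor of $Y$ on rows $0,\dots,m-1$, and $\Delta^1_J(Y)$ the minor on rows $1,\dots,m$. Compute $Y$ at $t=\log n$. Starting from $J_0=\emptyset$ and $\Theta_0=1$, choose successively $j_m\notin J_{m-1}$ to maximise $|\Delta^0_{J_{m-1}\cup\{j\}}(Y)|$ over $j$, and put
$$J_m=J_{m-1}\cup\{j_m\},\qquad \Theta_m=\Delta^1_{J_m}(Y)/\Delta^0_{J_m}(Y),\qquad \tilde z_{j_m}=\Theta_m/\Theta_{m-1}.$$
The closed interval $\mathcal I_k$ has centre $\tilde z_k$. Its radius is one third of the distance from $\tilde z_k$ to $\{0,1\}\cup\{\tilde z_l:l\ne k\}$. If this procedure does not produce distinct points of $(0,1)$, the estimators are defined arbitrarily.

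**Theorem 1.** *Assume (A1).*

*(i) If $P$ is invertible, the law of $(Z,\xi)$ determines a set of at most $K$ numbers that contains every $\gamma_l$.*

*(ii) Under (A2) and (A3), $\tilde z_l\to z_l$ in probability for every $l$. In particular, the vector $(\gamma_1,\dots,\gamma_K)$ is identifiable.*

*(iii) Under (A2) and (A3), the law of $(Z,\xi)$ determines a function $\Psi_k$ such that $\Psi_k(t)/\bar F^{(k)}(t)$ has a limit in $[2P_{kk}-1,1]$ as $t\to\infty$.*

**Remark 1.** By (iii), a prior bound $P_{kk}\ge1-\epsilon>1/2$ determines the extreme quantiles of $F^{(k)}$, asymptotically, within a factor $(1-2\epsilon)^{-\gamma_k}$.

For the central limit theorem, number the causes so that $\gamma_1>\dots>\gamma_K$. The estimator does not use this numbering. We consider the case where the heaviest cause contaminates every label, and a cause $k\ge2$. Write $\bar F^{(k)}(x)=x^{-\alpha_k}\ell_k(x)$ and assume the second order condition
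$$\frac{\ell_k(tx)}{\ell_k(t)}-1\sim h_{\rho_k}(x)\,g(t)\quad(t\to\infty,\ x>1),\qquad h_{\rho_k}(x)=\int_1^xs^{\rho_k-1}ds,\quad\rho_k\le0.\tag{3}$$
No such condition is imposed on $G$ or on the other causes.

For $t_n\to\infty$, let
$$v_{n,l}=n\,\bar G(t_n)\,\bar F^{(l)}(t_n)^2/\bar F(t_n).$$
We take $\tau=\tau_n$ and assume that, for some $d\in\{k,\dots,K\}$,
$$\tau_n\to\infty,\qquad v_{n,d}/\tau_n^4\to\infty,\qquad v_{n,d+1}\to0\ \text{ if }d<K.\tag{4}$$
Thus $d$ is the number of causes visible above the noise at $t_n$. It need not be known. With $\tau_n=\log n$ and $t_n=n^s$, condition (4) holds for all but finitely many $s$ in $(0,1/(2\alpha_k-\alpha_1+\beta))$.

Let $P_*$ consist of the first $d$ rows of $P$, and let $D_0=\operatorname{diag}(P_{1j})$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $u(z_1),\dots,u(z_d)$. Put
$$\chi=\frac{\gamma_k^2}{z_k\log q}\,\frac{\Pi u'(z_k)}{|\Pi u'(z_k)|^2},\qquad \kappa=\big[(P_*D_0^{-1}P_*^\top)^{-1}\big]_{kk},\qquad \varsigma_i=\int_{q^i}^{q^{i+1}}\alpha_1x^{\beta-\alpha_1-1}dx .$$

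**Theorem 2.** *Assume (A1)–(A3), (3) and (4), with $k\ge2$ and $P_{1j}>0$ for all $j$. If $\sqrt{v_{n,k}}\,g(t_n)\to\lambda\in\mathbb R$, then*
$$\sqrt{v_{n,k}}\,\big(\hat\gamma_k(t_n)-\gamma_k\big)\xrightarrow{d}\mathcal N(\lambda m_k,\sigma_k^2),$$
*where*
$$m_k=\sum_{i=0}^K\frac{\chi_iz_k^i}{1-z_k}\big\{h_{\rho_k}(q^i)-z_kh_{\rho_k}(q^{i+1})\big\},\qquad \sigma_k^2=\frac{\kappa}{(1-z_k)^2}\sum_{i=0}^K\chi_i^2\varsigma_i .$$
*Moreover, let $V_i$ be the sum of $\{\bar G_n(t_n)/\bar G_n(Z_p^-)\}^2$ over the uncensored $Z_p\in I_i$, and set*
$$\hat\chi=\frac{\hat\gamma_k^2}{\hat z\log q}\,\frac{Wu'(\hat z)}{u'(\hat z)^\top Wu'(\hat z)},\qquad \hat\sigma_n^2=\frac{Q_{t_n}(\hat z)}{\tau_n^2}\,\frac{\sum_i\hat\chi_i^2V_i}{\sum_jN_j}.$$
*Then $v_{n,k}\hat\sigma_n^2\to\sigma_k^2$ in probability.*

**Remark 2.** When $\lambda=0$, the ratio $(\hat\gamma_k-\gamma_k)/\hat\sigma_n$ is asymptotically standard normal. This gives confidence intervals, although neither $P$ nor $v_{n,k}$ is identifiable. The effective sample size $n\bar G(t_n)\bar F^{(k)}(t_n)$ of Worms and Worms (2018) is multiplied here by $\bar F^{(k)}(t_n)/\bar F(t_n)$. The next theorem shows that this loss is unavoidable.

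We now allow any cause $k$, any order of the indices and any $P$ satisfying (A3). Fix $P$, constants $\rho>0$ and $L>K$, and a censoring law for which $x^\beta\bar G(x)$ has a finite positive limit. Let $\mathcal F$ be the class of laws of $(X,\mathcal C)$, with $F$ continuous, such that for all $x\ge2$
$$\Big|\frac{\bar F^{(k)}(x)}{c_kx^{-\alpha_k}}-1\Big|\le Lx^{-\rho},\qquad \Big|\frac{\bar F^{(l)}(x)}{c_lx^{-\alpha_l}}-1\Big|\le\frac L{\log x}\quad(l\ne k).\tag{5}$$
Here the constants $c_l,\alpha_l$ range over $[1/L,L]$, subject to $|\alpha_l-\alpha_{l'}|\ge1/L$ for $l\neq l'$. Write $\alpha_F=\min_l\alpha_l$.

The combinations of labels that keep cause $k$ and cancel all heavier causes form the set
$$\mathcal W=\{w\in\mathbb R^K:\ (Pw)_k=1,\ (Pw)_l=0\text{ whenever }\alpha_l<\alpha_k\}.$$
It contains $P^{-1}e_k$, where $e_k$ is the $k$th basis vector. The noise and the bias of $w\in\mathcal W$ are governed by
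$$a(w)=\min\{a_j:w_j\ne0\},\qquad b(w)=\min\big(\{\rho\}\cup\{\alpha_l-\alpha_k:\ l\ne k,\ (Pw)_l\ne0\}\big).$$
Note that $\alpha_F\le a(w)\le\alpha_k$ and $b(w)>0$. Define
$$\theta=\max_{w\in\mathcal W}\ \frac{b(w)}{2b(w)+2\alpha_k-a(w)+\beta}.\tag{6}$$
Only the supports of $w$ and $Pw$ matter. A maximiser $w^*$ can therefore be chosen in a finite set that depends only on $P$ and $k$. Put $t_n^*=n^{\theta/b(w^*)}$.

To choose the threshold from the data we use the method of Goldenshluger and Lepski (2011). Take $\tau=\log n$ and $s_t=Q_t(\hat z)^{1/2}$. Let $\mathcal T=\{q^i: i\in\mathbb N,\ \log\log n\le i\le(\log n)^{5/4}\}$, and let $\hat t$ minimise over $\mathcal T$
$$\operatorname{crit}(t)=s_t\log n+\max_{t'\in\mathcal T,\ t'\ge t}\big(|\hat\gamma_k(t)-\hat\gamma_k(t')|-s_{t'}\log n\big)_+ .$$
The estimator $\hat\gamma_k(\hat t)$ uses no knowledge of $P$, $G$, $\rho$, $L$ or the indices.

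**Theorem 3.** *(i) Uniformly over $\mathcal F$,*
$$\hat\gamma_k(\hat t)-\gamma_k=O_{\mathbb P}(n^{-\theta}\log^2n).$$
*With $\tau=1$ and a deterministic threshold $t_n\asymp t_n^*$, the error is $O_{\mathbb P}(n^{-\theta})$, again uniformly.*

*(ii) Let $F_0$ be given by $\bar F^{(l)}(x)=x^{-\alpha_l}/K$ for $x\ge1$, where the $\alpha_l$ satisfy the constraints of $\mathcal F$ strictly. There are $\epsilon>0$ and laws $F_n\in\mathcal F$, whose exponents $\alpha_l$ differ from those of $F_0$ by $O(n^{-\theta})$, with the following property. For large $n$, every estimator $T_n$, even one that uses $P$ and $G$, satisfies*
$$\max_{F\in\{F_0,F_n\}}\mathbb P_F\big(|T_n-\gamma_k(F)|\ge\epsilon\,n^{-\theta}/\log^2n\big)\ge\tfrac14 ,$$
*where $\theta$ is computed at $F_0$.*

*(iii) If the row of $P$ belonging to the heaviest cause has no zero entry, then*
$$\theta=\frac{\rho}{2\rho+2\alpha_k-\alpha_F+\beta},$$
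*and (ii) holds without the logarithmic factor.*

## 3. Examples

**The cost of misreporting.** For $P=\mathrm{Id}$, formula (6) gives $\theta=\rho/(2\rho+\alpha_k+\beta)$. Consider the first Burr design of Worms and Worms (2018), where $(\gamma_1,\gamma_2,\gamma_C)=(0.1,0.25,0.3)$, $k=1$ and $\rho=12$. With any positive error rates, their estimator tends to $0.25$ instead of $0.1$. The optimal exponent, however, only falls from $9/28$ to $18/65$.

**Complete correction need not be optimal.** Let $0<\epsilon<1/2$, $k=2$, $(\alpha_1,\alpha_2,\alpha_3)=(1,4,7)$, $\beta=1$, $\rho=4$ and
$$P=\begin{pmatrix}1-\epsilon&0&\epsilon\\0&1&0\\0&\epsilon&1-\epsilon\end{pmatrix}.$$
Label 2 is contaminated only by the lighter cause 3. Removing this contamination requires label 3, which carries the noise of cause 1. In (6), the exact correction $w=P^{-1}e_2$ gives $1/4$, whereas $w=e_2$ gives the maximum $3/11$. Without reporting errors the exponent would be $4/13$.

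**Sharpness of Theorem 1.** In each case below, the two models give the same law of $(Z,\xi)$.

- *(A2) is needed.* Let $P$ have positive entries, and replace $(F^{(l)})$ and $P$ by $(\Phi^{(l)})$ and $\mathrm{Id}$. All the new indices equal $\max_l\gamma_l$.
- *The constant $1/2$ cannot be lowered.* Let $K=2$ and $P_{11}=P_{22}=1/2+\epsilon$. Exchanging the true causes exchanges $\gamma_1$ and $\gamma_2$, and gives an invertible matrix with diagonal $1/2-\epsilon$.
- *The scale of the tail is not identifiable.* Let $K=2$, $\gamma_1>\gamma_2$, and let $P$ have positive entries. For small $s>0$, replace $F^{(1)},F^{(2)},P_2$ by $F^{(1)}+sF^{(2)}$, $(1-s)F^{(2)}$ and $(P_2-sP_1)/(1-s)$. Assumptions (A1)–(A3) are preserved.

## 4. Conclusion

Distinct cause-specific indices can be estimated despite unknown reporting errors. The errors may lower the minimax exponent, to the value (6), but ignorance of their probabilities does not lower it further.

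Some questions remain. Logarithmic factors separate our bounds when the threshold is data-driven, or when the heaviest cause does not contaminate every label. We have not optimised the variance in Theorem 2, and we have made no finite-sample study. Our arguments also rely on error probabilities that do not vary with the lifetime.

## 5. Proofs

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $t$. Let $\Xi_t=(Y-y)D^{-1/2}$. Lemma 2 in the Appendix shows that $\|\Xi_t\|=O_{\mathbb P}(1)$ for all large thresholds.

On $\mathcal F$ we have, uniformly,
$$F^{(l)}(I_i)=c_lt^{-\alpha_l}\{z_l^i(1-z_l)+O(1/\log t)\},$$
and the points $0,1,z_1,\dots,z_K$ are uniformly separated. Hence the bounds and limits in Lemmas 1 and 2 and in Theorem 1(ii) hold uniformly over $\mathcal F$.

### 5.1. Proof of Theorem 1

Since $\bar H>0$ everywhere, the law of $(Z,\xi)$ determines $G$, and therefore $d\Phi^{(j)}(x)=\mathbb P(Z\in dx,\xi=j)/\bar G(x)$. If $P$ is invertible, every $\bar F^{(l)}$ lies in the span of the $K$ functions $\bar\Phi^{(j)}$. Regularly varying functions with distinct indices are linearly independent, so at most $K$ indices occur in this span. This proves (i).

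For (ii), relabel true and reported causes together so that $\gamma_1>\dots>\gamma_K$. Write $[m]=\{1,\dots,m\}$, $A=y/(n\bar G(t))$ and $\mathcal V_m=\prod_{l<l'\le m}(z_{l'}-z_l)\neq0$. Apply the Cauchy–Binet formula to (1). By (A2), the product $\prod_{l\in I}F^{(l)}(I_0)$ over any $m$-set $I\ne[m]$ is negligible compared with the product over $[m]$. So, for $|J|=m$ and $i\in\{0,1\}$,
$$\Delta_J^i(A)=\Big(\prod_{l\le m}F^{(l)}(I_0)\Big)\big\{\mathcal V_m(z_1\cdots z_m)^i\det P_{[m],J}+o(1)\big\}.\tag{7}$$

At $t=\log n$, the product in (7) is at least a negative power of $\log n$. Lemma 2 gives $Y/(n\bar G(t))-A=O_{\mathbb P}(n^{-1/3})$. Hence (7) also holds for $Y/(n\bar G(t))$, with $o_{\mathbb P}(1)$ in place of $o(1)$. By Lemma 3 and induction on $m$, with probability tending to one we have $j_m=m$ for all $m$. It follows that $\Theta_m\to z_1\cdots z_m$, which proves (ii).

The order of the causes and the $z_l$ are thus determined by the law of $(Z,\xi)$. So is
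$$\Psi_k(t)=\frac{\mathcal V_{k-1}}{(1-z_k)\mathcal V_k}\,\frac{\Delta^0_{[k]}(A)}{\Delta^0_{[k-1]}(A)},$$
where empty products and determinants equal 1. By (7), $\Psi_k/\bar F^{(k)}$ tends to $\det P_{[k],[k]}/\det P_{[k-1],[k-1]}$. Lemma 3 gives (iii). ∎

For later use, let $\Delta$ be the smallest gap between the points $0,1,z_1,\dots,z_K$, and let
$$\mathcal A_n=\{\max_l|\tilde z_l-z_l|\le\Delta/20\}.$$
Then $\mathbb P(\mathcal A_n)\to1$. On $\mathcal A_n$, the interval $\mathcal I_k$ contains $[z_k-\Delta/4,z_k+\Delta/4]$ and stays at distance at least $\Delta/2$ from $0$, $1$ and the other $z_l$.

### 5.2. Proof of Theorem 2

Write $t=t_n$, $n_t=n\bar H(t)$ and $\varepsilon_n=v_{n,k}^{-1/2}$. Then $n_t\ge v_{n,d}\to\infty$, $v_{n,l+1}=o(v_{n,l})$, and
$$\nu_l\sim(1-z_l)\sqrt{n_tv_{n,l}}.\tag{8}$$
Limits of random quantities are in probability unless stated otherwise.

**Step 1: the noise.** We use the notation of the proof of Lemma 2. Uniformly for $x\in[1,q^{K+1}]$,
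$$R(tx)/n_t\to x^{-\alpha_1-\beta},\qquad\hat S(tx)\to x^{-\alpha_1},\qquad\omega(tx)\to x^\beta .$$
Indeed, the first two limits hold pointwise by the bounds in that proof, and the functions are monotone with continuous limits. The third follows from them.

The measures $\Lambda_j(t\,dx)$ converge weakly to $P_{1j}\alpha_1dx/x$ on this interval. The number of observations in $(t,tx]$ with $\xi=j$, divided by $n_t$, tends to $P_{1j}\int_1^x\alpha_1s^{-\alpha_1-\beta-1}ds$. With $c_0=\int_1^{q^{K+1}}\alpha_1s^{-\alpha_1-\beta-1}ds$, we get
$$D/n_t\to c_0D_0,\qquad V_i\Big/\sum_jN_j\to\varsigma_i/c_0 .\tag{9}$$

Let $w$ be a fixed vector with $(Pw)_1=0$. We claim that
$$n_t^{-1/2}(Y-y)w\xrightarrow{d}\mathcal N\big(0,\ (w^\top D_0w)\operatorname{diag}(\varsigma_i)\big).\tag{10}$$
Use decomposition (18). The measure $\sum_jw_jd\Lambda_j=\sum_{l\ge2}(Pw)_l\,dF^{(l)}/\bar F$ has total variation $o(1)$ on the window. Since $\mathbb E\zeta^2\lesssim n_t$, the second term of (18) contributes $o_{\mathbb P}(\sqrt{n_t})$.

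The martingales $n_t^{-1/2}\sum_jw_j\int_{I_i}\omega\,dM_j$ are orthogonal for different $i$. Their predictable variations are
$$n_t^{-1}\sum_jw_j^2\int_{I_i}\omega^2R\,d\Lambda_j\to(w^\top D_0w)\,\varsigma_i .$$
Their integrands tend to zero uniformly, so the conditional Lindeberg condition holds. These are the two hypotheses of Rebolledo's martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1), which gives (10).

**Step 2: the matrix $W$.** Put $\Gamma=P_*D^{-1}P_*^\top$ and $\Omega=D^{-1}P_*^\top\Gamma^{-1}$. Then $P_*\Omega=\mathrm{Id}$ and $\Omega^\top D\Omega=\Gamma^{-1}$. By (9), $\Omega$ tends to a deterministic matrix $\Omega_0$, and $\Gamma^{-1}/n_t\to c_0(P_*D_0^{-1}P_*^\top)^{-1}$.

For $l\le d$, let $\hat u_l=Y\Omega e_l/\nu_l$. We have $Y-y=O_{\mathbb P}(\sqrt{n_t})$ by Lemma 2, and $\nu_{l'}=o(\sqrt{n_t})$ for $l'>d$ by (4) and (8). So (1) gives
$$\hat u_l=u_{l,t}+(Y-y)\Omega_0e_l/\nu_l+o_{\mathbb P}(v_{n,l}^{-1/2}).\tag{11}$$
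In particular $\hat U=(\hat u_1,\dots,\hat u_d)$ tends to $(u(z_1),\dots,u(z_d))$, which has rank $d$.

Let $\Pi_0$ be the orthogonal projection onto $\ker(P_*D^{-1/2})$. Then $D^{-1}=\Omega\Gamma\Omega^\top+D^{-1/2}\Pi_0D^{-1/2}$, and
$$B:=YD^{-1/2}\Pi_0=\Xi_t\Pi_0+\sum_{l>d}\nu_lu_{l,t}P_lD^{-1/2}\Pi_0=O_{\mathbb P}(1).$$
Therefore $W^{-1}=T^{-1}+\tau_n^{-2}\hat U\Sigma\hat U^\top$, where
$$T=(\mathrm{Id}+\tau_n^{-2}BB^\top)^{-1}\to\mathrm{Id},\qquad \Sigma_{ll'}=\nu_l\Gamma_{ll'}\nu_{l'}.$$
By (8), $(\Sigma^{-1})_{ll'}=O_{\mathbb P}((v_{n,l}v_{n,l'})^{-1/2})$. Put $M=\tau_n^2\Sigma^{-1}+\hat U^\top T\hat U$, which tends to an invertible Gram matrix. Woodbury's identity gives
$$W=T-T\hat UM^{-1}\hat U^\top T,\qquad W\hat U=\tau_n^2\,T\hat UM^{-1}\Sigma^{-1}.$$
By (4), it follows that
$$W\to\Pi,\qquad W\hat u_k=O_{\mathbb P}(\tau_n^2v_{n,d}^{-1/2}\varepsilon_n)=o_{\mathbb P}(\varepsilon_n).\tag{12}$$

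**Step 3: expansion of the estimator.** By (12), $Q_t(z)\to|\Pi u(z)|^2$ uniformly on $[0,1]$. Since $d\le K$, the invertibility of ordinary and confluent Vandermonde matrices shows that this limit vanishes only at $z_1,\dots,z_d$, and that $\Pi u'(z_k)\ne0$. Hence $\hat z\to z_k$.

With probability tending to one, $\hat z$ is interior to $\mathcal I_k$, so $u'(\hat z)^\top Wu(\hat z)=0$. Expanding $u(\hat z)$ around $z_k$ and using (12),
$$(\hat z-z_k)\{|\Pi u'(z_k)|^2+o_{\mathbb P}(1)\}=u'(\hat z)^\top W\{\hat u_k-u(z_k)\}+o_{\mathbb P}(\varepsilon_n).\tag{13}$$

By (3),
$$F^{(k)}(I_i)/\bar F^{(k)}(t)=z_k^i(1-z_k)+g(t)z_k^i\{h_{\rho_k}(q^i)-z_kh_{\rho_k}(q^{i+1})\}+o(g(t)).$$
Thus $u_{k,t}-u(z_k)=O(g(t))$. Since $\chi\perp u(z_k)$, we also have $\chi^\top\{u_{k,t}-u(z_k)\}=g(t)\{m_k+o(1)\}$.

By (11), $\hat u_k-u(z_k)=O_{\mathbb P}(\varepsilon_n)$. Relation (13) and the delta method now give
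$$\hat\gamma_k-\gamma_k=m_kg(t)+\chi^\top(Y-y)\Omega_0e_k/\nu_k+o_{\mathbb P}(\varepsilon_n).$$
The vector $w=\Omega_0e_k$ satisfies $w^\top D_0w=\kappa$, and $(Pw)_1=0$ because $k\ge2$. The limit law follows from (8) and (10).

**Step 4: the variance estimator.** Put
$$r_n=(\Gamma^{-1})_{kk}/\nu_k^2=\{c_0\kappa(1-z_k)^{-2}+o_{\mathbb P}(1)\}\,\varepsilon_n^2 .$$
Taking $z=z_k$ and $w=\Omega e_k/\nu_k$ in (2), and using $\tau_n\to\infty$, we obtain $Q_t(\hat z)\le\tau_n^2r_n(1+o_{\mathbb P}(1))$.

Let $\hat w$ attain the minimum in (2) at $\hat z$. The last bound gives $|D^{1/2}\hat w|=O_{\mathbb P}(\varepsilon_n)$ and $|u(\hat z)-Y\hat w|=O_{\mathbb P}(\tau_n\varepsilon_n)$. Hence $y\hat w=u_{k,t}+O_{\mathbb P}(\tau_n\varepsilon_n)$.

The vectors $u_{l,t}$ have linearly independent limits, so (1) yields $\nu_l(P\hat w)_l=\mathbb I_{l=k}+O_{\mathbb P}(\tau_n\varepsilon_n)$. For $l\le d$ we have $\tau_n\varepsilon_n\nu_k/\nu_l\asymp\tau_nv_{n,l}^{-1/2}\to0$. Therefore $\nu_kP_*\hat w\to e_k$, and
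$$Q_t(\hat z)/\tau_n^2\ge\hat w^\top D\hat w\ge(P_*\hat w)^\top\Gamma^{-1}P_*\hat w=r_n(1+o_{\mathbb P}(1)).$$
So $Q_t(\hat z)/(\tau_n^2r_n)\to1$. Together with (9) and $\hat\chi\to\chi$, this proves that $v_{n,k}\hat\sigma_n^2\to\sigma_k^2$. ∎

### 5.3. Proof of Theorem 3(i)

The next lemma shows that the minimum of the criterion controls the error. It also bounds this minimum by the bias and noise of any combination of labels. Put $B_t=|u_{k,t}-u(z_k)|$.

**Lemma 1.** *On $\mathcal A_n$, for all large $t$, all $\tau\ge1$ and all $w$ with $(Pw)_k=1$,*
$$|\hat\gamma_k(t)-\gamma_k|\lesssim(1+\|\Xi_t\|/\tau)\,s_t+B_t,\tag{14}$$
$$s_t\lesssim B_t+\sum_{l\ne k}|(Pw)_l|\frac{\nu_l}{\nu_k}+(\tau+\|\Xi_t\|)\frac{|D^{1/2}w|}{\nu_k}.\tag{15}$$

*Proof.* We use an annihilating polynomial, as in Prony's method. For large $t$ there is a unique vector $\pi_t$, with last coordinate 1, that is orthogonal to $u_{1,t},\dots,u_{K,t}$. The polynomial $p_t(z)=\pi_t^\top u(z)$ tends to $\prod_l(z-z_l)$. Hence $\{p_t(z)-p_t(z_k)\}/(z-z_k)$ tends to $\prod_{l\ne k}(z-z_l)$, uniformly on $[0,1]$, and is bounded away from zero on $\mathcal I_k$. It follows that
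$$|\hat\gamma_k(t)-\gamma_k|\lesssim|\hat z-z_k|\lesssim|p_t(\hat z)|+|p_t(z_k)|.$$

We have $|p_t(z_k)|\le|\pi_t|B_t$. By (1), $\pi_t^\top y=0$. So, with $\hat w$ the minimiser in (2) at $\hat z$,
$$p_t(\hat z)=\pi_t^\top\{u(\hat z)-Y\hat w\}+\pi_t^\top\Xi_tD^{1/2}\hat w .$$
Since $|u(\hat z)-Y\hat w|\le s_t$ and $|D^{1/2}\hat w|\le s_t/\tau$, this proves (14).

For (15), use $s_t^2\le Q_t(z_k)$, insert $w/\nu_k$ in (2), and apply (1) with $Y=y+\Xi_tD^{1/2}$. ∎

On $\mathcal F$ we have $B_t\lesssim t^{-\rho}$, $\nu_l\asymp nt^{-\alpha_l-\beta}$ and $\mathbb EN_j\lesssim nt^{-a_j-\beta}$. Let $a=a(w^*)$, $b=b(w^*)$ and $t\asymp t_n^*$, so that $n\asymp t^{2b+2\alpha_k-a+\beta}$.

With $w=w^*$, the first two terms of (15) are $\lesssim t^{-b}\asymp n^{-\theta}$. Since $a\le\alpha_k$, we have $nt^{-a-\beta}\gtrsim1$, and so
$$\mathbb E|D^{1/2}w^*|^2/\nu_k^2\lesssim t^{2\alpha_k-a+\beta}/n\asymp n^{-2\theta}.$$
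By Lemma 2, $s_t=O_{\mathbb P}(\tau n^{-\theta})$. For $\tau=1$, (14) gives the assertion about deterministic thresholds.

Now let $\tau=\log n$. By Lemma 2 and Markov's inequality,
$$\mathbb P\big(\max_{t\in\mathcal T}\|\Xi_t\|>\log n\big)\lesssim(\log n)^{5/4-4/3}\to0 .$$
So, with probability tending to one, $|\hat\gamma_k(t)-\gamma_k|\lesssim s_t+t^{-\rho}$ for all $t\in\mathcal T$. For large $n$ this implies $\operatorname{crit}(t)\lesssim s_t\log n+t^{-\rho}$. By the definition of the criterion, for every $t\in\mathcal T$,
$$|\hat\gamma_k(\hat t)-\hat\gamma_k(t)|\le\operatorname{crit}(\hat t)+\operatorname{crit}(t)\le2\operatorname{crit}(t).$$
Taking $t\in\mathcal T\cap[t_n^*,qt_n^*]$, which is non-empty for large $n$, completes the proof. ∎

### 5.4. Proof of Theorem 3(ii) and (iii)

As in Hall and Welsh (1984), we change the index of cause $k$ beyond a high threshold. We then modify the other causes so that the change appears only in labels too noisy to reveal it.

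Let $f_l(x)=\alpha_lx^{-\alpha_l-1}/K$, $x\ge1$, be the sub-densities of $F_0$. Put
$$r=n^{-\theta},\qquad t=r^{-1/\rho},\qquad t_+=n^{1/\beta},\qquad \bar a=2\alpha_k-\alpha_F+\beta.$$
From (6), $\theta/\rho<1/\beta$, so $t=o(t_+)$. Taking $w=P^{-1}e_k$ in (6) gives $\theta\ge\rho/(2\rho+\bar a)$, that is,
$$nr^2t^{-\bar a}\le1.\tag{16}$$

**Step 1: duality.** Fix $x>t$. Call a cause $l\ne k$ *absorbing* if $x^{\alpha_k-\alpha_l}\ge r$. Call a label $j$ *noisy* if $x^{2\alpha_k-a_j+\beta}\ge nr^2$. We claim that $P_k$ is a linear combination of the rows $P_l$ with $l$ absorbing and the rows $e_j^\top$ with $j$ noisy.

Suppose not. Then some $w$ is orthogonal to all these rows and has $(Pw)_k=1$. Every cause heavier than $k$ is absorbing, so $w\in\mathcal W$. Since $x>t$, since $Pw$ vanishes on absorbing causes, and since $w$ vanishes on noisy labels,
$$x^{b(w)}>n^\theta,\qquad x^{2\alpha_k-a(w)+\beta}<n^{1-2\theta}.$$
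Eliminating $x$ gives $\theta<b(w)/\{2b(w)+2\alpha_k-a(w)+\beta\}$, which contradicts (6).

Hence there are coefficients $d_l(x)$ such that $d_k=1$, $d_l(x)=0$ for non-absorbing $l\ne k$, and
$$\sum_ld_l(x)P_{lj}=0\quad\text{unless $j$ is noisy.}\tag{17}$$
There are finitely many possible sets of absorbing causes and noisy labels. We can therefore take the $d_l$ piecewise constant and bounded independently of $n$. We use these coefficients on $(t,t_+]$. Elsewhere we set $d_k=1$ and $d_l=0$ for $l\ne k$.

**Step 2: the alternative.** Let $\epsilon_0>0$ be small, and put
$$\eta=\epsilon_0r/\log^2n,\qquad \psi(x)=\{(x/t)^{-\eta}-1\}\mathbb I_{x>t}.$$
For $x>t$ we have $|\psi(x)|\le\min\{1,\eta\log(x/t)\}$. With $l_0$ the heaviest cause, define $F_n$ by the sub-densities
$$f_{l,n}=f_l+d_lf_k\psi+\varkappa\,\mathbb I_{l=l_0}f_{l_0}\mathbb I_{(t,2t]},$$
where $\varkappa$ makes the total mass equal to one. Since $\int f_k|\psi|\lesssim\eta t^{-\alpha_k}$, we have $|\varkappa|\lesssim\eta t^{\alpha_F-\alpha_k}\le\eta$.

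For $l\ne k$, the ratio $f_{l,n}/f_l$ equals one outside $(t,t_+]$. Inside this interval,
$$|f_{l,n}/f_l-1|\lesssim(\eta/r)\log n=\epsilon_0/\log n,$$
because $d_l$ vanishes unless $l$ is absorbing. So $f_{l,n}\ge0$, and (5) holds for $l$ if $\epsilon_0$ is small.

For cause $k$, we have $f_{k,n}\ge0$ for large $n$, and
$$\bar F_n^{(k)}(x)=c'x^{-\alpha_k-\eta}\quad(x\ge2t),\qquad c'=\frac{\alpha_kt^\eta}{K(\alpha_k+\eta)}\to\frac1K.$$
For $2\le x\le2t$, we have $\bar F_n^{(k)}/\bar F_0^{(k)}=1+O(\eta)$. The relative error in (5) is therefore
$$\lesssim\eta\{1+\log(2t/x)\}\lesssim\eta(t/x)^\rho\le\epsilon_0x^{-\rho}.$$
Thus $F_n\in\mathcal F$ for small $\epsilon_0$ and large $n$, and $|\gamma_k(F_n)-\gamma_k(F_0)|\asymp\eta$.

**Step 3: the divergence.** Let $\varphi_j=\sum_lP_{lj}f_l\asymp x^{-a_j-1}$, and define $\varphi_{j,n}$ likewise. The Kullback–Leibler divergence between the two laws of the sample is at most $n$ times the chi-square divergence for one observation, namely
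$$n\sum_j\int\frac{(\varphi_{j,n}-\varphi_j)^2}{\varphi_j}\,\bar G\,dx+n\int\frac{(\bar F_n-\bar F_0)^2}{\bar F_0}\,dG .$$

The difference $\bar F_n-\bar F_0$ vanishes for $x\le t$, and is $O(\eta x^{-\alpha_k}\{1+\log(x/t)\})$ for $x>t$. By (16), the second term is therefore $\lesssim n\eta^2t^{-\bar a}\le\epsilon_0^2$.

The first term is bounded, up to a constant, by three contributions.

- The term in $\varkappa$ contributes $\lesssim n\varkappa^2t^{-\alpha_F-\beta}\lesssim n\eta^2t^{-\bar a}\le\epsilon_0^2$.
- The range $x>t_+$ contributes at most $n\bar G(t_+)\bar F_0^{(k)}(t_+)=o(1)$.
- By (17), the term in $\psi$ on $(t,t_+]$ contributes
$$\lesssim\int_t^{t_+}\psi^2(x)\sum_{j\text{ noisy}}n\,x^{-(2\alpha_k-a_j+\beta)}\,\frac{dx}x\lesssim\frac{\eta^2}{r^2}\log^3n=o(1).$$

By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $1/2$ for small $\epsilon_0$ and large $n$. Every test between them then has an error probability of at least $1/4$. Applying this to the test that chooses the index nearer to $T_n$ proves (ii).

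**Step 4: part (iii).** Here $a_j=\alpha_F$ for all $j$. The ratio in (6) increases with $b(w)$, and $b(w)\le\rho$ with equality at $w=P^{-1}e_k$. This gives the value of $\theta$.

Repeat Steps 2 and 3 with $\eta=\epsilon_0r$ and $d_l=0$ for all $l\ne k$. The other causes now change only through $\varkappa=O(r)$, so $F_n\in\mathcal F$ as before. Only the last contribution in Step 3 needs a new bound. By (16), it is
$$\lesssim n\eta^2\int_t^\infty\log^2(x/t)\,x^{-\bar a-1}dx\lesssim n\eta^2t^{-\bar a}\le\epsilon_0^2 .$$
This proves (iii). ∎

## 6. Appendix

**Lemma 2.** *Assume (A1), and let $\mu_j=\sum_iy_{ij}$. For all large $t$ and all $n\ge1$,*
$$\mathbb E(Y_{ij}-y_{ij})^2\lesssim\mu_j,\qquad\mathbb EN_j\asymp\mu_j,\qquad\mathbb E\|\Xi_t\|^{4/3}\lesssim1 .$$

*Proof.* For $x$ in the window, let $R(x)=\#\{p:Z_p\ge x\}$, and put
$$S(x)=\frac{\bar F(x)}{\bar F(t)},\qquad\hat S(x)=\prod_{t<Z_p\le x}\Big(1-\frac{\delta_p}{R(Z_p)}\Big),\qquad d\Lambda_j=\frac{d\Phi^{(j)}}{\bar F}.$$
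We use two standard facts (Andersen et al., 1993, Chapters II and IV). First, the processes
$$M_j(x)=\#\{p:t<Z_p\le x,\ \xi_p=j\}-\int_t^xR\,d\Lambda_j$$
are orthogonal martingales with $d\langle M_j\rangle=R\,d\Lambda_j$. Second, on $\{R(x)>0\}$, Duhamel's identity reads
$$\frac{\hat S(x^-)}{S(x)}-1=-\sum_j\int_{(t,x)}\frac{\hat S(s^-)}{S(s)}\frac{\mathbb I_{R(s)>0}}{R(s)}\,dM_j(s).$$

The product of the Kaplan–Meier estimators of $\bar F$ and $\bar G$ is the empirical survival function of $Z$. So, on $\{R(x)>0\}$, the weight $\bar G_n(t)/\bar G_n(x^-)$ equals the predictable process
$$\omega(x)=R(t)\hat S(x^-)\,\mathbb I_{R(x)>0}/R(x).$$
Hence
$$Y_{ij}-y_{ij}=\int_{I_i}\omega\,dM_j+\int_{I_i}\zeta\,d\Lambda_j,\qquad\zeta(x)=R(t)\hat S(x^-)\mathbb I_{R(x)>0}-n\bar H(t)S(x).\tag{18}$$

By (A1), $\bar H(x)/\bar H(t)$ is bounded below on the window. Given $R(t)=m\ge1$, the variable $R(x)$ is binomial with this success probability. So the conditional expectations of $\mathbb I_{R(x)>0}/R(x)$ and of $\mathbb I_{R(x)=0}$ are both $\lesssim1/m$. Duhamel's identity then gives
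$$\mathbb E\big[\{\hat S(x^-)\mathbb I_{R(x)>0}-S(x)\}^2\mid R(t)=m\big]\lesssim1/m .$$
Since $\operatorname{Var}R(t)\le\mathbb ER(t)=n\bar H(t)$, we obtain $\mathbb E\zeta^2\lesssim n\bar H(t)$ and $\mathbb E(\omega^2R)\lesssim n\bar H(t)$. The $\Lambda_j$-measure of the window is $\lesssim\mu_j/(n\bar H(t))\le1$. The first assertion now follows from (18).

The second assertion holds because $\bar G(x)\asymp\bar G(t)$ on the window. Finally, $N_j$ is binomial, so
$$\mathbb E(1+N_j)^{-2}\le2\,\mathbb E\{(1+N_j)(2+N_j)\}^{-1}\le2(\mathbb EN_j)^{-2}.$$
By Hölder's inequality, $\|(\Xi_t)_{ij}\|_{L^{4/3}}\le\|Y_{ij}-y_{ij}\|_{L^2}\,\|(1+N_j)^{-1/2}\|_{L^4}\lesssim1$. ∎

The last lemma is a form of the classical stability of Gaussian elimination under diagonal dominance.

**Lemma 3.** *Under (A3), every $P_{[m],[m]}$ is invertible, and*
$$|\det P_{[m],[m-1]\cup\{j\}}|<|\det P_{[m],[m]}|\quad(j>m),\qquad \frac{\det P_{[m],[m]}}{\det P_{[m-1],[m-1]}}\in[2P_{mm}-1,1].$$

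*Proof.* Invertibility follows from strict diagonal dominance. For $j>m$, let $x=P_{[m],[m]}^{-1}P_{[m],j}$, and choose $l$ with $|x_l|$ maximal. Row $l$ of this linear system gives
$$P_{ll}|x_l|\le(1-P_{ll})\max(1,|x_l|),$$
so $\max_l|x_l|<1$. By Cramer's rule, $x_m$ is the ratio of the two determinants in the first assertion.

The ratio in the second assertion equals $P_{mm}-P_{m,[m-1]}\,x'$, where $x'=P_{[m-1],[m-1]}^{-1}P_{[m-1],m}$. The entries of $x'$ have modulus below one, so this ratio differs from $P_{mm}$ by at most $1-P_{mm}$. ∎

## References

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE* 57, 1408–1418.

Edwards, J.K., Shook-Sa, B.E., Bakoyannis, G., Zivich, P.N., Herce, M.E. and Cole, S.R. (2025). Accounting for misclassification of cause of death in weighted cumulative incidence functions for causal analyses. *Statistics in Medicine*.

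Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39, 1608–1632.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1079–1084.

Jochmans, K., Henry, M. and Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory* 33, 610–635. arXiv:2102.06232.

Katz-Samuels, J., Blanchard, G. and Scott, C. (2019). Decontamination of mutual contamination models. *Journal of Machine Learning Research* 20. arXiv:1710.01167.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

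Worms, J. and Worms, R. (2018). Extreme value statistics for censored data with heavy tails under competing risks. *Metrika* 81, 849–889. arXiv:1701.05458.
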